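# Time-Frequency Localization and Inverse Estimates for $n$-Best Approximation with the Complete Szegő Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $n$ multiple Szegő kernels may involve arbitrarily strong cancellation. We prove that the cancellation cannot move its energy far in the time-frequency plane. Consider the frequencies below $N$ and a relative accuracy $\varepsilon$, and put $L=\log(N/\varepsilon)$. At every scale, the significant local cosine coefficients of the sum lie in $O(nL)$ rows and $O(nL^2)$ columns, whatever its orders, poles and coefficients. Consequently, on these frequencies and up to this accuracy, $O(n^2L^5)$ vectors of one orthonormal local cosine basis do as well as $n$-Best approximation with the complete Szegő dictionary. The exponent $2$ in this comparison is sharp. For polynomials of degree less than $N$, an algorithm with $O(NL^3)$ operations finds $O(n^2L^8)$ kernels whose error is at most twice the $n$-Best error, up to the same accuracy. For signals in a Hardy-Sobolev space of any positive order we prove an inverse theorem that retains half the exponent of approximation. For a family of chirps we determine the $n$-Best rate up to logarithms. The localization theorem also holds for Gaussian atoms with arbitrary centres, widths and modulations.

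**Keywords:** complete Szegő dictionary, multiple kernels, $n$-Best approximation, inverse theorem, best basis, POAFD, Wronskian.

## 1. Introduction

Sparse representations in the Hardy space $H^2=H^2(\mathbf D)$ are usually built from Szegő kernels, as in the adaptive Fourier decomposition of Qian and Wang [20]. Lin and Qian [13] studied the much larger *complete Szegő dictionary*. Its elements are the normalizations of the *multiple kernels*

$$u_{m,b}(z)=\frac{z^m}{(1-bz)^{m+1}}=\sum_{k\ge m}\binom km b^{k-m}z^k,\qquad m=0,1,\dots,\quad b=\bar a\in\mathbf D .$$

Each kernel counts as one term, whatever its order $m$. The $n$-Best error is

$$E_n(f)=\inf\Big\|f-\sum_{j=1}^n c_ju_{m_j,b_j}\Big\|,$$

where the infimum is over all orders, parameters and coefficients.

In [13], $n$-Best approximation is ranked above pre-orthogonal adaptive Fourier decomposition (POAFD) and the orthogonal greedy algorithm (OGA). Experiments there indicate a large gain from completing the dictionary. The ranking does not bound how far ahead $n$-Best can be, and the practical $n$-Best algorithm is a local search. This leads to the following question.

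**The Inverse $n$-Best Question.** Suppose that $E_n(f)$ is small. What does this imply about the time-frequency content of $f$? Can a comparable approximation be found quickly, and with controlled coefficients?

The difficulty is cancellation.

**Example 1.** The span of $u_{0,t}$, $u_{0,-t}$ and $u_{1,-t^2/2}$ contains

$$\frac1{1-t^2z^2},\qquad \frac z{1-t^2z^2},\qquad \frac1{t^2}\Big(\frac z{1-t^2z^2}-\frac z{(1+t^2z/2)^2}\Big).$$

As $t\to0$ these tend to $1$, $z$ and $z^2+z^3$. Hence $E_3(1+z+z^2+z^3)=0$. Distinct multiple kernels are linearly independent, by partial fractions in $1/z$, so the infimum is not attained. Thus the existence assertion of [13, §6] fails for $n=3$, and we work with the infimum throughout.

Our main result, Theorem 2, holds regardless of cancellation. Up to logarithmic factors, a sum of $n$ multiple kernels occupies only $n$ rows and $n$ columns of the time-frequency plane at each scale. From it we derive a sharp comparison with best orthonormal bases, an algorithm with a global guarantee, and an inverse theorem for Hardy-Sobolev signals.

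For the Szegő dictionary itself, inverse theorems belong to rational approximation [18, 19]. They depend on the degree of the approximant, which is unbounded here. Gribonval and Nielsen [10] proved a Bernstein inequality with a doubled exponent under incoherence assumptions, which the complete dictionary does not satisfy. For redundant time-frequency frames such inequalities are listed as open in [17], and for Gaussians in several variables the expected inequality is false [16]. Cai, Chen, Shao and Wang [3] recently showed that sums of pure tones with arbitrary frequencies are sparse, in an $\ell^1$ sense, in a fixed basis.

Wronskians are a classical tool for counting zeros [22] and for studying exact identities between shifted powers [9]. Eliminating the terms one at a time leads to bounds cubic in $n$, as in [2]. To reach the sharp exponent we eliminate many terms at once, by estimating determinants. The essential input is a formula of Karp and Purbhoo [12] from real Schubert calculus. The idea of drawing growth estimates from that formula appears in the work of Eremenko and Zhang [8] on holomorphic curves.

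The paper is arranged as follows. In §2 we show how to remove kernels from a sum. In §3 we prove the localization theorem, and in §4 we compare $n$-Best and best basis approximation. §5 contains the algorithm and the inverse theorem. Chirps are treated in §6, and the Gaussian dictionary of Mallat and Zhang [15] in §7. Conclusions are in §8.

We write $f=\sum\hat f(k)z^k$ and $S_Nf=\sum_{k<N}\hat f(k)z^k$. Unless stated otherwise, $N\ge2$ is a power of two, $0<\varepsilon\le\frac12$ and $L=\log(N/\varepsilon)$. The letters $c,C$ denote positive constants that depend only on fixed exponents and on the cutoff chosen in §3.

## 2. Removal of Multiple Kernels in the Presence of Cancellation

For $\tau\in\{0,\pm1,\pm\frac12,\pm\frac13,\dots\}$ put

$$\omega_\tau(k)=\frac1{k!}\prod_{0\le l<k}(1-l\tau),\qquad B_\tau f(y)=\sum_k\omega_\tau(k)\hat f(k)y^k .$$

Then $B_{-1}$ is the identity, and the binomial theorem gives

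$$B_\tau u_{m,b}(y)=\omega_\tau(m)\,y^m(1+\tau by)^{1/\tau-m}.$$

For $\tau=0$ the last factor means $e^{by}$.

In this section $(m_j,b_j)$, $j\in S=\{1,\dots,n\}$, are distinct pairs with $|b_j|\le1$. The number $M$ is at least $n$, all the $m_j$, and a large absolute constant. We allow only those $\tau$ for which

$$\tau\le0\qquad\text{or}\qquad 1/\tau\ge n^2+\max_jm_j. \tag{1}$$

We write $X\lessapprox Y$ for $X\le M^{Cn^2}Y$, and $X\approx Y$ when this holds in both directions. Put $\gamma_j=1/\tau-m_j$ and

$$\phi_j(y)=y^{m_j}(1+\tau b_jy)^{\gamma_j},\qquad\text{so that}\qquad \frac{\phi_j'}{\phi_j}=\frac{m_j+b_jy}{y(1+\tau b_jy)}. \tag{2}$$

A point $y$ is *admissible* if $1/M\le|y|\le M$ and $|1+\tau b_jy|\ge1/M$ for all $j$.

By induction from (2), $[y(1+\tau b_jy)]^l\phi_j^{(l)}/\phi_j$ is a polynomial of degree at most $l$. Hence, for $U\subset S$ with $h$ elements, the Wronskian of $(\phi_j)_{j\in U}$ has the form

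$$W_U=R_U\prod_{j\in U}\phi_j,\qquad R_U=y^{-\binom h2}\,Q_U(y)\prod_{j\in U}(1+\tau b_jy)^{1-h}. \tag{3}$$

Here $Q_U$ is a polynomial of degree at most $h^2$, with coefficients polynomial in $\tau$. We set $Q_\emptyset=1$.

For $Q=a\prod(y-z_l)$ put $Q^\#(Y)=|a|\prod(Y+|z_l|)$. Let $\mathcal M(Q)=|a|\prod\max(1,|z_l|)$ be the Mahler measure, which equals the geometric mean of $|Q|$ on the unit circle. If $\deg Q\le n^2$, a comparison factor by factor gives

$$\Big(\frac{\eta}{2+|y|}\Big)^{n^2}\mathcal M(Q)\le|Q(y)|\le Q^\#(|y|)\le(1+|y|)^{n^2}\mathcal M(Q). \tag{4}$$

The first inequality requires $0<\eta\le1$ and that $y$ be at distance at least $\eta$ from the zeros of $Q$.

Let $p_1,\dots,p_n$ be holomorphic at $0$. For $\alpha=(\alpha_1<\dots<\alpha_n)$, let $D_\alpha$ be the determinant of their Taylor coefficients of orders $\alpha_1,\dots,\alpha_n$. Write $|\alpha|=\sum\alpha_l$ and $v(\alpha)=\prod_{l<l'}(\alpha_{l'}-\alpha_l)$. The Cauchy-Binet formula gives

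$$\det(p_j(y_i))=\sum_\alpha D_\alpha\det(y_i^{\alpha_l}),\qquad W(p_1,\dots,p_n)=\sum_\alpha D_\alpha v(\alpha)\,y^{|\alpha|-\binom n2}. \tag{5}$$

**Lemma 1.** *If $p_1,\dots,p_n$ are polynomials with Wronskian $W$, then $|D_\alpha|\,Y^{|\alpha|-\binom n2}\le W^\#(Y)$ for all $\alpha$ and all $Y>0$.*

*Proof.* We may assume that the $p_j$ are independent and that $W=\prod_{l=1}^d(y+z_l)$. Attach to $\alpha$ the partition $\lambda$ with parts $\alpha_l-l+1$. Let $\lambda_0$ be the partition attached to the degrees occurring in the span of the $p_j$.

Consider the operators

$$\sum_{X\subset\{1,\dots,d\},\ |X|=|\lambda|}\ \Big(\sum_{\varsigma\in\mathfrak S_X}\chi^\lambda(\varsigma)\varsigma\Big)\prod_{l\notin X}z_l$$

in the irreducible unitary representation of $\mathfrak S_d$ indexed by $\lambda_0$. Here $\chi^\lambda$ is the irreducible character. Karp and Purbhoo [12, Theorem 1.3(v)] proved that the numbers $D_\alpha\prod\alpha_l!$ are, up to a common factor, the eigenvalues of these operators on a common eigenvector.

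Multiply the inner sum by $\chi^\lambda(1)/|\lambda|!=v(\alpha)/\prod\alpha_l!$. The result is an orthogonal projection, and it is the identity when $\lambda=\lambda_0$. Comparison with the leading coefficient in (5) shows that the common factor is $1$. Hence $|D_\alpha|v(\alpha)$ is at most the coefficient of $Y^{|\lambda|}$ in $W^\#(Y)$. Since $v(\alpha)\ge1$, the lemma follows. ∎

From now on $D_\alpha$ refers to the $\phi_j$, arranged so that $m_1\le\dots\le m_n$. It vanishes unless $\alpha_l\ge m_l$ for all $l$, which we write as $\alpha\ge m$. Note that $\sum_{\alpha\ge m}2^{|m|-|\alpha|}\le2^n$.

Let $\kappa(U)$ be the value of $\mathcal M(Q_U)$ at $\tau=0$. It is unchanged by a common translation of the $b_j$, because $W(g\phi_1,\dots,g\phi_n)=g^nW(\phi_1,\dots,\phi_n)$.

**Lemma 2.**

*(a) If $Y\max|b_j|\le M^{-4}$, then $|D_\alpha|Y^{|\alpha|-|m|}\lessapprox(1+Y)^{n^2}\mathcal M(Q_S)$.*

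*(b) For every $\tau$ satisfying (1), $\mathcal M(Q_S)\approx\kappa(S)>0$.*

*Proof.* (a) Let $\tau\ne0$. Put $H=1$ if $\tau>0$, and $H=\prod(1+\tau b_jy)^{-\gamma_j}$ if $\tau<0$. The $H\phi_j$ are polynomials with Wronskian

$$H^nW_S=y^{|m|-\binom n2}Q_S\prod_j(1+\tau b_jy)^{\nu_j},\qquad 0\le\nu_j\le n|\gamma_j| .$$

Since $|\tau\gamma_j|\le2M$, we have $\prod(1+2Y|\tau b_j|)^{\nu_j}\le2$, and $|H|\ge\frac12$ on $|y|\le Y$. By Lemma 1 and (4), the minors $\tilde D_\alpha$ of the $H\phi_j$ satisfy

$$|\tilde D_\alpha|(2Y)^{|\alpha|-|m|}\le2(1+2Y)^{n^2}\mathcal M(Q_S).$$

They vanish unless $\alpha\ge m$. Summing in (5) and dividing by $\prod H(y_i)$, we get

$$|\det(\phi_j(y_i))|\lessapprox Y^{|m|}(1+Y)^{n^2}\mathcal M(Q_S)\qquad(|y_1|=\dots=|y_n|=Y).$$

Cauchy's estimate for the coefficient of $\prod y_i^{\alpha_i}$ proves (a). The case $\tau=0$ follows by letting $\tau\downarrow0$.

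(b) Let $D^*$ be the maximum of $|D_\alpha|$ over $|\alpha|-|m|\le n^2$. Part (a) with $Y=M^{-4}$ gives $D^*\lessapprox\mathcal M(Q_S)$. Conversely, by (3) and (5),

$$Q_S=\prod_j(1+\tau b_jy)^{n-1-\gamma_j}\sum_\alpha D_\alpha v(\alpha)y^{|\alpha|-|m|}.$$

The product is bounded by $2$ on $|y|=M^{-4}$. Comparing coefficients up to order $n^2$ gives $\mathcal M(Q_S)\lessapprox D^*$.

Passing from $-1$ to $\tau$ multiplies $D_\alpha$ by $\prod\omega_\tau(\alpha_l)/\omega_\tau(m_l)$. For the $\alpha$ in question this is a product of at most $n^2$ factors $(1-k\tau)/(k+1)$, with $k+1\le n^2+\max m_j$. By (1), each factor lies between $(k+1)^{-2}$ and $1$. So the values of $D^*$ for different $\tau$ are comparable in the sense of $\approx$. Finally, $Q_S\ne0$ for $\tau=-1$ by linear independence. ∎

The next two lemmas show that the single number $\kappa(S)$ accounts for all the degeneracy of the family.

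**Lemma 3.** *For admissible points $y_1,\dots,y_n$,*

$$|\det(\phi_j(y_i))|\lessapprox\kappa(S)\max_{\varsigma\in\mathfrak S_n}\prod_i|\phi_{\varsigma(i)}(y_i)| .$$

*Proof.* Join $j$ and $j'$ when $|b_j-b_{j'}|\le M^{-8}$, and call the connected components *clusters*.

Suppose first that there is one cluster, and let $b$ be one of the $b_j$. Let $\tilde\phi_j$ be the function (2) with parameters $(m_j,b_j-b)$. Then

$$\phi_j(y)=(1+\tau by)^{1/\tau}\tilde\phi_j(\tilde y),\qquad \tilde y=\frac y{1+\tau by}.$$

We have $|b_j-b|\le M^{-7}$ and $|\tilde y_i|\le M^2$, so $|\tilde\phi_j(\tilde y_i)|\ge\frac12|\tilde y_i|^{m_j}$. For $\alpha\ge m$,

$$|\det(\tilde y_i^{\alpha_l})|\le n!\,M^{2(|\alpha|-|m|)}\max_\varsigma\prod_i|\tilde y_i|^{m_{\varsigma(i)}} .$$

The assertion follows from (5) and Lemma 2, applied to the $\tilde\phi_j$ with $Y=2M^2$.

In general we use Laplace's expansion along the clusters $J$. Since $\sum|J|^2\le n^2$, it remains to prove

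$$\prod_J\kappa(J)\lessapprox\kappa(S). \tag{6}$$

Take $\tau=0$. Jacobi's identity $W(W_{U\cup j},W_{U\cup j'})=\pm W_UW_{U\cup\{j,j'\}}$ gives

$$\pm\frac{R_UR_{U\cup\{j,j'\}}}{R_{U\cup j}R_{U\cup j'}}=\frac{\phi_j'}{\phi_j}-\frac{\phi_{j'}'}{\phi_{j'}}+\frac{R_{U\cup j}'}{R_{U\cup j}}-\frac{R_{U\cup j'}'}{R_{U\cup j'}}. \tag{7}$$

For disjoint $A,A'$, telescoping over their initial segments writes $R_{A\cup A'}/(R_AR_{A'})$ as a product of such ratios, one for each $(j,j')\in A\times A'$. Thus $R_S/\prod R_J$ is a product of at most $n^2$ ratios (7), each with $j,j'$ in different clusters.

The polynomials $Q_U$ involved have at most $4n^4$ zeros altogether. Choose a circle $|y|=Y$, with $M^{20}\le Y\le2M^{20}$, at distance at least $M^{15}$ from all of them. On this circle the right side of (7) is $b_j-b_{j'}+O(M^{-12})$. Hence $|Q_S|\ge(M^{-8}/2)^{n^2}\prod|Q_J|$ there. The geometric mean of a polynomial $Q$ on this circle lies between $\mathcal M(Q)$ and $Y^{\deg Q}\mathcal M(Q)$. This proves (6). ∎

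Fix an integer $0\le\mu\le M$. For a compact set $Z$, let $Z^+$ be its closed $M^{-10}$-neighbourhood, and put

$$\|F\|_Z=\max_{y\in Z^+}|y^{-\mu}F(y)| .$$

We call $Z$ admissible if every point of $Z^+$ is admissible. In that case, by (2), $|y|^{-\mu}$ and $|y^{-\mu}\phi_j|$ vary by at most a factor $2$ on each disc of radius $M^{-10}$ centred in $Z$.

We say that $Z$ has *complexity at most $K$* if it contains $K$ points such that each $|y^{-\mu}\phi_j|$ is at least $\|\phi_j\|_Z/M$ at one of them. The complexity of an admissible set never exceeds $n$, nor the number of its points.

**Lemma 4.** *If $Z$ is admissible and has complexity at most $K$, then*

$$\max_{y_1,\dots,y_n\in Z^+}|\det(y_i^{-\mu}\phi_j(y_i))|\ge M^{-CKn^2}\kappa(S)\prod_j\|\phi_j\|_Z .$$

*Proof.* Assign to each $j$ one of the $K$ points, $x_j$, as in the definition. Renumber so that indices with the same point are consecutive. Write $W_j,R_j,Q_j$ for the objects (3) with $U=\{1,\dots,j\}$.

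The $Q_j$ have at most $n^3$ zeros altogether. By comparing areas, we can move each of the $K$ points by at most $M^{-10}/2$ so that it is at distance at least $2M^{-14}$ from these zeros.

Let $v_j$ be the logarithmic derivative of $W_j/W_{j-1}$. The Frobenius factorization is

$$\mathcal L_jF:=(\partial-v_j)\cdots(\partial-v_1)F=W(\phi_1,\dots,\phi_j,F)/W_j. \tag{8}$$

On the discs of radius $M^{-14}$ about our points we have $|v_j|\le M^C$. By Cauchy's estimates, the functionals $\Lambda_jF=x_j^{-\mu}(\mathcal L_{j-1}F)(x_j)$ satisfy $|\Lambda_jF|\le M^{Cn}\|F\|_Z$.

The matrix $(\Lambda_i\phi_j)$ is triangular, with diagonal entries $x_j^{-\mu}\phi_j(x_j)R_j(x_j)/R_{j-1}(x_j)$. The product of the quotients telescopes to at most $K$ quotients. At each of our points, $|R_j|\approx\kappa(\{1,\dots,j\})$ by (3), (4) and Lemma 2(b). Therefore

$$|\det(\Lambda_i\phi_j)|\ge M^{-CKn^2}\kappa(S)\prod_j\|\phi_j\|_Z .$$

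By the Hahn-Banach theorem, $\Lambda_iF$ is the integral of $y^{-\mu}F$ against a measure on $Z^+$ of mass at most $M^{Cn}$. Multilinearity of the determinant finishes the proof. ∎

**Theorem 1.** *Let $Z,Z'$ be admissible sets of complexity at most $K$. For $t>0$ put $U=\{j:\|\phi_j\|_{Z'}>t\|\phi_j\|_Z\}$. For every $F\in\operatorname{span}\{\phi_j:j\in S\}$ there is $G\in\operatorname{span}\{\phi_j:j\in U\}$ with*

$$\|F-G\|_{Z'}\le M^{CKn^2}\,t\,\|F\|_Z .$$

*Proof.* We absorb $y^{-\mu}$ into all functions. Write $w_j=\|\phi_j\|_Z$, $w_j'=\|\phi_j\|_{Z'}$ and $h=|U|$. We may assume $h<n$.

Let $\Delta_S$, $\Delta_U$ and $\Delta_{U,F}$ be the determinants of values of $(\phi_j)_{j\in S}$, of $(\phi_j)_{j\in U}$, and of the latter family with $F$ appended. Choose $x\in(Z^+)^n$ maximizing $|\Delta_S|$, and $x'\in(Z'^+)^h$ maximizing $|\Delta_U|$. Let $G$ interpolate $F$ at $x'$. For $y\in Z'^+$,

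$$|F(y)-G(y)|=|\Delta_{U,F}(x',y)|/|\Delta_U(x')| .$$

Expand $F$ and the $\phi_j$ in the Lagrange basis associated with $x$. The Cauchy-Binet formula and Cramer's rule give

$$\Delta_{U,F}(x',y)=\sum_{|A|=h+1}\pm\,\Delta_{U,F}(x_A)\,\frac{\Delta_S(x',y,x_{A^c})}{\Delta_S(x)} .$$

Expansion along $F$ and Lemma 3 give

$$|\Delta_{U,F}(x_A)|\lessapprox\|F\|_Z\,\kappa(U)\prod_Uw_j .$$

The $h$ largest ratios $w_j'/w_j$ are those with $j\in U$, and the next is at most $t$. Hence Lemma 3 also gives

$$|\Delta_S(x',y,x_{A^c})|\lessapprox t\,\kappa(S)\prod_Sw_j\prod_U\frac{w_j'}{w_j}.$$

Bound $|\Delta_S(x)|$ and $|\Delta_U(x')|$ from below by Lemma 4. All the factors $\kappa$, $w_j$ and $w_j'$ cancel. ∎

## 3. Time-Frequency Localization of Sums of Multiple Kernels

### 3.1. Wave packets

We use local cosines [4] in the frequency variable, on partitions with a local variation condition as in [21]. Fix a nondecreasing function $\beta:\mathbb R\to[0,1]$ with

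$$\beta(t)=0\quad(t\le-\tfrac12),\qquad\beta(t)^2+\beta(-t)^2=1,\qquad|\beta^{(j)}|\le C^{j+1}j!^2 .$$

**Definition 1.** A partition of $[0,N)$ into dyadic intervals of integer length is *graded* if adjacent lengths differ by at most a factor $2$, and the first and last intervals have length $1$.

For $I=[\mu,\mu+\ell)$ in such a partition, let $\ell_-$ be the minimum of $\ell$ and the length of the left neighbour. Define $\ell_+$ in the same way on the right. A missing neighbour counts as having length $1$. Put

$$w(x)=\beta\Big(\frac{x+\frac12-\mu}{\ell_-}\Big)\beta\Big(\frac{\mu+\ell-x-\frac12}{\ell_+}\Big),\qquad\theta_p=\frac{\pi(p+\frac12)}\ell .$$

The *packets* of scale $\ell$ are

$$\psi_{I,p}(z)=\sqrt{\frac2\ell}\sum_kw(k)\cos\big(\theta_p(k+\tfrac12-\mu)\big)z^k,\qquad0\le p<\ell. \tag{9}$$

We call $I$ the *row* of the packet and $p$ its *column*.

The packets of a graded partition form an orthonormal basis of the polynomials of degree less than $N$ [14, §8.4]. We call it a *graded basis*. Each interval has at most four possible windows, so there are $O(N\log N)$ packets in all. The packet $\psi_{I,p}$ has frequencies near $I$ and is concentrated near the times $\pm\theta_p$.

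Suppose that $h$ is holomorphic and bounded by $1$ within distance $c\ell$ of the support of $w$. Then $|(wh)^{(j)}|\le C^{j+1}j!^2\ell^{-j}$, and integration by parts gives

$$\Big|\int w(x)h(x)e^{-ixt}\,dx\Big|\le C\ell\exp(-c|\ell t|^{1/2}). \tag{10}$$

### 3.2. Preparatory lemmas

We first remove the kernels of very large order.

**Lemma 5.** *Let $f$ be a combination of $n\le N$ kernels $u_{m_j,b_j}$, with $\|f\|\le1$. Put $\eta=e^{-10L}$ and $r=1-2n\eta$. There is a combination $g$ of those $u_{m_j,rb_j}$ for which $m_j\le e^{C_0L}$, such that*

$$\sup_k|\hat g(k)|\le2,\qquad|\hat g(k)-\hat f(k)|\le3e^{-8L}\quad(k<N).$$

*Here $C_0$ is an absolute constant.*

*Proof.* We apply Theorem 1 repeatedly, with $\tau=-1$ and $\mu=0$. At step $s$, let $M$ be the largest remaining order, and stop if $M\le e^{C_0L}$. Otherwise let $Z,Z'$ be the circles of radii $1-(2s-1)\eta$ and $1-2s\eta$. Take $K=n$ and $t=(1-\eta)^M$.

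The maximum of $|u_{m,b}|$ on $|z|=\rho$ is $\rho^m(1-|b|\rho)^{-m-1}$. So the kernels of order $M$ do not belong to $U$, and are removed. Inductively, the current function is bounded by $3/\eta$ on $Z^+$. On the disc $|z|\le1-2s\eta$ it therefore changes by at most

$$3\eta^{-1}M^{Cn^3}e^{-\eta M}\le\eta,$$

provided that $C_0$ is large.

After at most $n$ steps we obtain $g_1$ with $|f-g_1|\le n\eta$ on $|z|\le r$. For $g(z)=g_1(rz)$ we have $|\hat g(k)-r^k\hat f(k)|\le n\eta$, and both assertions follow. ∎

The transforms $B_\tau$ supply windows of any prescribed position and width. Let $\mu,\ell$ be integers such that $\min(\ell,\mu/\ell)$ exceeds a large constant. Put

$$\frac1\tau=\begin{cases}\mu+\ell^2,&\ell^2\le\mu,\\-\lceil\mu^2/\ell^2\rceil,&\ell^2>\mu,\end{cases}\qquad q=1-\tau\mu,\qquad y_0=\frac\mu q,\qquad P(k)=q^{1/\tau}\omega_\tau(k)y_0^k .$$

Then $P$ is a binomial or negative binomial probability distribution. Its mean is $\mu$ and its variance is $q\mu\in[\ell^2/2,2\ell^2]$.

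**Lemma 6.**

*(a) For real $t$ with $|t|\le c/(1+q)$, we have $\sum_kP(k)e^{t(k-\mu)}\le e^{C\ell^2t^2}$.*

*(b) The sequence $1/P(k)$ extends holomorphically to $|x-\mu|\le4\ell$, with modulus at most $C\ell$.*

*Proof.* (a) The logarithm of the sum vanishes at $0$, together with its first derivative. Its second derivative is $q\mu e^t/(q+(1-q)e^t)^2\le C\ell^2$.

(b) Extend $H=\log P$ by means of the Gamma function, and write $\Psi=(\log\Gamma)''$. In the two cases, $H''(x)$ equals

$$-\Psi(x+1)-\Psi(1/\tau-x+1)\qquad\text{and}\qquad\Psi(x-1/\tau)-\Psi(x+1),$$

respectively. Both are $O(\ell^{-2})$ on the disc. Also $P(\mu+1)/P(\mu)=\mu/(\mu+1)$. Hence $H-H(\mu)=O(1)$ on the disc. Chebyshev's inequality now gives $P(\mu)\ge c/\ell$. ∎

We also need the covering argument from Cartan's lemma.

**Lemma 7.** *Given $n$ real points and $h>0$, there is a union $E$ of at most $n$ intervals, of total length at most $6nh$, with the following property. If $x\notin E$ and $r>0$, then at most $r/h$ of the points lie within distance $r$ of $x$.*

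*Proof.* Consider all intervals $[x-jh,x+jh]$, $j\ge1$, that contain at least $j$ of the points. Select a maximal disjoint family greedily, in order of decreasing $j$. Let $E$ be the union of the concentric triples of the selected intervals. It contains the centres of all the intervals considered, which gives the claim. ∎

### 3.3. The localization theorem

**Proposition 1.** *There is an absolute constant $C_1$ for which the following holds, with $T=C_1L$. Let $f$ be a combination of at most $n\le N$ kernels $u_{m_j,b_j}$, with $m_j\le e^{C_0L}$ and $\sup|\hat f(k)|\le2$. Let $\mu,\ell\le N$ be integers with $\min(\ell,\mu/\ell)\ge nT$, and let $\theta\in\mathbb R$. Put*

$$d_j=\min\Big\{\ell\,|\sin(\theta+\arg b_j)|,\ \frac1\ell\Big|\mu-\frac{m_j}{1-|b_j|}\Big|,\ \frac1\ell\Big|\mu-\frac{m_j}{1+|b_j|}\Big|\Big\},$$

*where $\arg0=0$. If*

$$\#\{j:d_j\le d\}\le d/T\qquad\text{for all }d>0, \tag{11}$$

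*then $\big|\sum_k\hat f(k)P(k)e^{ik\theta}\big|\le e^{-10L}$.*

*Proof.* After a rotation we may take $\theta=0$. We use §2 with $M=e^{C_2L}$. The constant $C_2$ is chosen large first, and $C_1$ afterwards. For $|u|\le3nL$ define

$$F_f(u)=\sum_k\hat f(k)P(k)e^{(k-\mu)u/\ell}.$$

This is a constant multiple of $y^{-\mu}B_\tau f(y)$ at $y=y_0e^{u/\ell}$. Since $(1+q)|u|/\ell\le9/C_1$, Lemma 6(a) gives $|F_f(u)|\le2e^{C|u|^2}$. We must estimate $F_f(0)$.

*Step 1: we arrange (1).* Only the case $\tau>0$ needs attention. Put $\gamma=1/\tau$ and $\nu=\gamma-n^2$. Apply Theorem 1 to $B_0f$, with weight exponent $0$, $Z=\{\pm\nu\}$ and $Z'$ the unit circle. Both sets have complexity at most $2$.

For $\phi_j=y^{m_j}e^{b_jy}$ we have $\|\phi_j\|_{Z'}\le3\nu^{-m_j}\|\phi_j\|_Z$. Also $\|B_0f\|_Z\le Ce^\nu$. Taking $t=3\nu^{-\nu}$, we obtain a combination $g$ of the kernels with $m_j<\nu$ such that

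$$|\hat f(k)-\hat g(k)|\lessapprox k!\,(e/\nu)^\nu\lessapprox k!/\gamma!\lessapprox2^{k-\gamma}\qquad(k\le\gamma).$$

The distribution $P$ is supported in $[0,\gamma]$. There $2^{k-\gamma}\le e^{-c\ell^2}e^{c(k-\mu)}$ for every small $c$. So Lemma 6(a) gives, for $|u|\le3nL$,

$$|F_f(u)-F_g(u)|\le M^{Cn^2}e^{-c\ell^2/2}\le e^{-20L},$$

because $\ell\ge C_1nL$. If $\tau<0$ we simply put $g=f$. In both cases the kernels of $g$ satisfy (1).

*Step 2: distant kernels have steep transforms.* Suppose that $d_j\ge d$, where $0<d\le nT$, and omit the index $j$. Put $\Phi(u)=y^{-\mu}\phi(y)$, $\zeta=e^{u/\ell}$ and $\rho=1-m/\mu$. By (2),

$$\frac{\Phi'(u)}{\Phi(u)}=\frac{q\mu}\ell\cdot\frac{b\zeta-\rho}{q+(1-q)b\zeta}.$$

Call its value at $u=0$ by the name $\lambda$. The numerator and the denominator both have the form $A+Bb\zeta$ with real $A,B$, and

$$|A+Bb|\ge|B\operatorname{Im}b|\ge|Bb|\,d/\ell .$$

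In particular $|b-\rho|\ge|b|d/\ell$.

If $m>0$, put $x_\pm=m/(1\pm|b|)$. Since $|\mu-x_\pm|\ge d\ell$ and $d\ell\le\mu$,

$$|b-\rho|\ge\min_\pm\big|\rho\pm|b|\big|=\frac m\mu\min_\pm\frac{|\mu-x_\pm|}{x_\pm}\ge\frac m\mu\cdot\frac{d\ell}{2\mu}.$$

Hence $|1-b|\le|b-\rho|+m/\mu\le3\mu|b-\rho|/(d\ell)$. This also holds when $m=0$. It follows that

$$\frac1{|\lambda|}\le\frac2\ell\cdot\frac{|b|+q|1-b|}{|b-\rho|}\le\frac{14}d .$$

The lower bound for $|A+Bb|$ also shows that numerator and denominator change by factors $1+O(|u|/d)$. Thus

$$\Phi'(u)/\Phi(u)=\lambda\,\big(1+O(|u|/d)\big),\qquad|\lambda|\ge d/14,\qquad|u|\le cd. \tag{12}$$

*Step 3: we remove the kernels in dyadic groups.* Choose $s_0$ with $2^{s_0-1}\le n<2^{s_0}$. Put $r_0=0$, and choose $r_s\in[2^sL,\frac542^sL]$ for $1\le s\le s_0$. Let $Z_s$ be the image under $u\mapsto y$ of

$$\{\pm r_l,\ \pm ir_l:\ 0\le l\le s\}.$$

These sets can be made admissible. At $u=0$ we have $|1+\tau b_jy_0|\ge d_j/\ell\ge1/N$. At the other points, the conditions $|1+\tau b_jy|\ge2/M$ exclude a set of $r_s$ of measure at most $Cn\ell/M$. The complexity of $Z_s$ is at most $4s+1\le CL$.

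Starting from $G_{s_0}=F_g$, we construct $G_{s_0-1},\dots,G_0$, where $G_s$ involves at most $2^s$ kernels. If $d_j\ge2^{s-1}T$, we integrate (12) with $d=2^{s-1}T$. Since $r_s-r_{s-1}\ge r_s/4$ and $r_s/d\le3/C_1$,

$$\log\frac{\|\phi_j\|_{Z_s}}{\|\phi_j\|_{Z_{s-1}}}\ge|\lambda|\Big(\frac{r_s-r_{s-1}}{\sqrt2}-\frac{Cr_s^2}d\Big)-C\ge cC_14^sL^2 .$$

Apply Theorem 1 to $G_s$, with $Z=Z_s$, $Z'=Z_{s-1}$ and $t=\exp(-cC_14^sL^2)$. The resulting function $G_{s-1}$ involves only kernels with $d_j<2^{s-1}T$. By (11) there are fewer than $2^{s-1}$ of these. Moreover,

$$\|G_s-G_{s-1}\|_{Z_{s-1}}\le\exp\big((C-cC_1)4^sL^2\big)\|G_s\|_{Z_s}.$$

The sets $Z_s$ are nested, so inductively $\|G_s\|_{Z_s}\le\|F_g\|_{Z_s}+1\le\exp(C4^sL^2)$. For large $C_1$ the error at step $s$ is at most $\exp(-20\cdot4^sL)$. Since $G_0=0$, summing the errors at $u=0$ proves the proposition. ∎

**Theorem 2.** *Let $V$ be the span of any $n$ multiple kernels. At each scale $\ell$ there are at most $CnL$ exceptional rows and at most $CnL^2$ exceptional columns, such that*

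$$|\langle f,\psi_{I,p}\rangle|\le\varepsilon\|f\|\qquad\text{for all }f\in V \tag{13}$$

*whenever neither $I$ nor $p$ is exceptional.*

*Proof.* We may assume that $L$ is large and that $\ell\ge nT$, since otherwise all columns may be declared exceptional. In particular $n\le N$. Let $\|f\|=1$, and replace $f$ by the function $g$ of Lemma 5. This changes each packet coefficient by at most $\varepsilon/2$. We now write $b_j$ for $rb_j$.

Apply Lemma 7 to the points $m_j/(1\pm|b_j|)$, with $h=2T\ell$. Declare $I=[\mu,\mu+\ell)$ exceptional if $\mu$ lies in the resulting set or if $\mu<nT\ell$. This gives at most $CnL$ rows.

Apply Lemma 7 again to the points of $-\arg b_j+\pi\mathbb Z$ in $[-4\pi,4\pi]$, with $h=\pi T/\ell$. Modulo $2\pi$ we obtain a set $E$ of at most $Cn$ arcs, of total length at most $CnT/\ell$. Declare $p$ exceptional if $\theta_p$ or $-\theta_p$ is within $C_3L^2/\ell$ of $E$. This gives at most $CnL^2$ columns.

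Let $I$ be nonexceptional, and put $G(\theta)=\sum\hat g(k)P(k)e^{ik\theta}$. Condition (11) holds for $\theta\notin E$. So $|G|\le e^{-10L}$ outside $E$, while $|G|\le2$ everywhere. By Lemma 6(b) and (10),

$$w(k)=P(k)\int\chi(t)e^{ikt}\,dt,\qquad|\chi(t)|\le C\ell^2\exp(-c|\ell t|^{1/2}).$$

For nonexceptional $p$ and a large constant $C_3$, it follows that

$$\Big|\sum_k\hat g(k)w(k)e^{\pm ik\theta_p}\Big|=\Big|\int\chi(t)G(t\pm\theta_p)\,dt\Big|\le C\ell e^{-10L}.$$

This proves (13). ∎

## 4. Best Basis and $n$-Best Approximation: Analysis and Comparison

For a polynomial $f$ of degree less than $N$, let $E_s^*(f)$ be the least error of approximation by at most $s$ vectors of a single graded basis.

To pass from packets back to kernels we approximate each basis vector separately, as Hangelbroek and Ron [11] did with wavelets and Gaussians. Below, $e_j$ denotes a normalized multiple kernel.

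**Lemma 8.** *Let $\psi$ be a packet with row $[\mu,\mu+\ell)$, let $0<\delta\le\frac12$, and put $\Lambda=\log(2/\delta)$. There is a sum $g=\sum c_je_j$ of at most $C\Lambda^3$ terms, with $\sum|c_j|\le C$, such that*

$$|\hat\psi(k)-\hat g(k)|\le\delta\,\ell^{-1/2}e^{-c|k-\mu|/\ell}\qquad(k\ge0).$$

*Proof.* If $\ell\le32$, use monomials. Otherwise $\mu\ge\ell$, and we put

$$x_0=\mu-\frac\ell2,\qquad m=\Big\lceil\frac{x_0^2}{x_0+\ell^2}\Big\rceil,\qquad r=1-\frac m{x_0}.$$

Let $A(x)$ be the multiple of $r^x\prod_{0\le l<m}(x-l)$ with $A(x_0)=1$. Its values at the nonnegative integers are proportional to the Taylor coefficients of $u_{m,r}$, and $A(x_0-1)=1$.

We have $m\asymp x_0^2/(x_0+\ell^2)$ and $x_0-m\asymp x_0\ell^2/(x_0+\ell^2)$, and also $x_0-m\ge\ell/8$. Hence

$$-(\log A)''(x)=\sum_{0\le l<m}(x-l)^{-2}\asymp\ell^{-2}\qquad(x_0-\ell/16\le x\le x_0+3\ell).$$

The corresponding upper bound holds throughout $\operatorname{Re}x\ge x_0-\ell/16$. So $1/A$ is holomorphic and bounded within $\ell/32$ of the support of $w$. By log-concavity, $A(k)\le Ce^{-c|k-\mu|/\ell}$ for all $k\ge0$.

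Let $K\asymp\Lambda\ell$ be a sufficiently large power of two, and periodize the sequence $w/A$ modulo $K$. By (10) and Poisson summation, its discrete Fourier coefficients satisfy

$$|a_j|\le C\frac\ell K\exp\big(-c|j\ell/K|^{1/2}\big),\qquad|j|\le K/2 .$$

Thus $\sum|a_j|\le C$, and the indices $|j|>C\Lambda^3$ contribute at most $c\delta$. The sequence

$$A(k)\sum_{|j|\le C\Lambda^3}a_je^{2\pi ijk/K}$$

differs from $w(k)$ by at most $c\delta A(k)$ when $|k-\mu|\le K/2$, and by at most $CA(k)$ elsewhere.

Multiply this sequence by $\sqrt{2/\ell}$ and by the cosine in (9). Each sequence $A(k)e^{ik\theta}$ is the coefficient sequence of a multiple of $u_{m,re^{i\theta}}$, and has norm comparable to $\sqrt\ell$. The lemma follows. ∎

**Theorem 3.**

*(a) For the span $V$ of any $n$ multiple kernels there is a graded basis in which all but $Cn^2L^5$ vectors satisfy (13).*

*(b) For every $f\in H^2$,*

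$$E^*_{Cn^2L^5}(S_Nf)\le E_n(f)+\varepsilon\|f\| .$$

*(c) For every polynomial $f$ of degree less than $N$,*

$$E_{CnL^3}(f)\le E_n^*(f)+\varepsilon\|f\| .$$

*Proof.* (a) Let $X$ consist of $0$, the powers of two up to $N$, and the left endpoints of the exceptional rows of all scales. Then $|X|\le CnL^2$. Starting from $[0,N)$, bisect $I$ whenever $|I|>1$ and $\operatorname{dist}(I,X)<|I|$. At most $4|X|$ intervals of each length are bisected, so the final partition has at most $CnL^3$ intervals.

Final intervals touching $X$ have length $1$. Suppose that a final interval $I$ had a neighbour of length at most $|I|/4$. The parent of that neighbour was bisected, which forces $\operatorname{dist}(I,X)<|I|$, a contradiction. So the partition is graded.

No final interval of length greater than $1$ is exceptional. Each interval therefore carries at most $CnL^2$ packets that violate (13).

(b) Use (a) with $\varepsilon/\sqrt N$ in place of $\varepsilon$. Let $\Pi$ be the projection onto the basis vectors that satisfy the resulting estimate, and let $g$ be the projection of $f$ onto $V$. Then $\|\Pi f\|\le\|f-g\|+\varepsilon\|f\|$. Take the infimum over $V$.

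(c) Apply Lemma 8 to each of the $n$ packets, with $\delta=c\varepsilon/\sqrt N$. ∎

**Theorem 4.** *Let $n\ge2$ be a power of two and let $N=n^2$. There is a nonzero combination $f$ of $2n$ multiple kernels such that*

$$E_s^*(S_Nf)\ge\frac{c\,\|f\|}{\sqrt{\log n}}\qquad\text{for all }s\le n^2/64 .$$

*In particular, $n^2L^5$ in Theorem 3(a) and (b) cannot be replaced by $n^{2-\delta}L^A$ for any $\delta>0$ and any $A$.*

*Proof.* Let $\xi_j,\xi_j'$ be independent standard complex Gaussian variables, and put

$$f=\frac1{\sqrt n}\sum_{j=0}^{n-1}\xi_jz^{jn}+\frac1n\sum_{j=0}^{n-1}\frac{\xi_j'z^j}{1-(1-1/n)z^n}.$$

The second sum is a combination of $n$ Szegő kernels, and $\mathbb E\|f\|^2\le2$. Call a packet *active* if $\langle f,\psi\rangle$ has variance at least $1/(16N)$.

If $\ell\le n/2$, the window meets each residue class modulo $n$ at most once. The second sum then makes every packet of the row active.

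If $\ell\ge n$, the first sum contributes a variance at most $4/N$ to each packet. Its average contribution over the row is at least $1/(2N)$, because $w^2\ge\frac12$ on $I$ and the cosine matrix is orthogonal. So at least $\ell/16$ packets of the row are active.

Thus every graded basis has at least $N/16$ active packets. For an active packet, the probability that $|\langle f,\psi\rangle|^2\le\eta/N$ is at most $16\eta$. There are $O(N\log N)$ packets in all. Take $\eta=c/\log n$. By Markov's inequality, there is an outcome with $\|f\|^2\le8$ in which at most $N/32$ active packets have such a small coefficient.

For this outcome, every graded basis has at least $N/32$ coefficients of squared modulus greater than $\eta/N$. This proves the inequality. For the last assertion take $\varepsilon=1/n$. ∎

## 5. $n$-Best Approximation with the Complete Dictionary: Algorithm and Inverse Theorem

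### 5.1. An algorithm with a global guarantee

We count an arithmetic operation, a comparison, or an evaluation of $\beta$ or of an elementary function as one operation. The algorithm is a best basis search in the sense of [5], with the cost function of [7]. Theorem 3 supplies its guarantee against all $n$-term sums.

**Theorem 5.** *Given $n$, $\varepsilon$ and the coefficients of a polynomial $f$ of degree less than $N$, one can compute in $O(NL^3)$ operations a sum $g=\sum c_je_j$ of at most $Cn^2L^8$ terms such that*

$$\|f-g\|\le2E_n(f)+\varepsilon\|f\|,\qquad\sum|c_j|^2\le C\|f\|^2 .$$

*Proof.* Let $\|f\|=1$ and put $\Delta=E_n(f)+\varepsilon/8$. By Theorem 3(b), $E_s^*(f)\le\Delta$ for $s=\min(N,\lceil Cn^2L^5\rceil)$.

All packet coefficients can be computed by fast cosine transforms in $O(N\log^2N)$ operations. For $\lambda>0$, we minimize

$$\sum_\psi\min(|\langle f,\psi\rangle|^2,\lambda)$$

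over all graded bases. This is a shortest path problem in an acyclic graph with $O(N)$ edges. A vertex is a breakpoint together with its two adjacent lengths, and an edge is a window.

Do this for the $O(L)$ powers of two $\lambda$ between $\varepsilon^2/(128N)$ and $4$. In each resulting basis keep the $4s$ largest coefficients, and select the best of these approximations.

One of the values satisfies $\Delta^2/(2s)\le\lambda\le\Delta^2/s$. For it the minimal cost is at most $\Delta^2+\lambda s\le2\Delta^2$. Hence at most $4s$ squared coefficients exceed $\lambda$, and the others have sum at most $2\Delta^2$. The selected approximation thus has error at most $\sqrt2\Delta$.

Finally, apply Lemma 8 with $\delta=c\varepsilon/\sqrt N$. An interval of length $\ell$ requires one Fourier transform of length $O(L\ell)$. The norm of $A$ is obtained to the required accuracy from $O(L\ell)$ of its values, computed recursively. Listing the kernels takes $O(NL^3)$ operations. The bound on the coefficients follows from Lemma 8 and Parseval's identity. ∎

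### 5.2. An inverse theorem in Hardy-Sobolev space

Recall that $f\in H^2_\sigma$ means $\sum(1+k^\sigma)^2|\hat f(k)|^2<\infty$.

**Theorem 6.** *Let $f\in H^2_\sigma$ for some $\sigma>0$, and suppose that $E_n(f)=O(n^{-\alpha})$ with $\alpha>0$.*

*(a) If $2/(1+\alpha)<p\le1$, then $f=\sum c_je_j$ with $\sum|c_j|^p<\infty$.*

*(b) Let $0<\alpha'<\alpha$ and $\alpha'\le1$. After $s$ steps of POAFD or OGA with the complete dictionary, the remainder has norm $O(s^{-\alpha'/2})$.*

*Proof.* Constants here may depend on $f$. Choose sums $g_l$ of $2^l$ kernels with $\|f-g_l\|\le C2^{-l\alpha}$. Put $N_l=2^{\lceil\alpha/\sigma\rceil(l+1)}$ and $h_l=S_{N_l}g_l$. Then $\|f-h_l\|\le C2^{-l\alpha}$.

Fix $0<p\le1$ and $l\ge1$. Apply Theorem 3(a) to the kernels of $g_l$ and $g_{l-1}$ together, with $N=N_l$ and $\varepsilon=2^{-l}N_l^{-1/p}$. In the partition constructed there, the intervals adjacent to $N_{l-1}$ have length $1$. So $S_{N_{l-1}}$ is diagonal in this basis.

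Consequently all but $C4^ll^5$ coefficients of $h_l-h_{l-1}$ are $O(\varepsilon)$. By Hölder's inequality, the sum of the $p$-th powers of the moduli of all its coefficients is at most

$$Cl^52^{l(2-p-\alpha p)}+C2^{-lp}. \tag{14}$$

Apply Lemma 8 with $\delta=N_l^{-1/p}$, and expand the remainder in monomials. Each packet then has an exact expansion with $\sum|c_j|^p\le Cl^3$. Summing (14) over $l$ with this extra factor proves (a).

With $p=1$, the same argument gives $h_l$ an expansion with $\sum|c_j|\le A:=C2^{l(1-\alpha')}$. We now use the standard recursion of [6, 1]. For both algorithms the remainders $r_s$ satisfy

$$\|r_{s+1}\|^2\le\|r_s\|^2-\sup_e|\langle r_s,e\rangle|^2,$$

$$\|r_s\|^2=\langle r_s,f\rangle\le A\sup_e|\langle r_s,e\rangle|+\|r_s\|\,\|f-h_l\| .$$

As long as $\|r_s\|>2\|f-h_l\|$, each step increases $\|r_s\|^{-2}$ by at least $1/(4A^2)$. Hence

$$\|r_s\|\le\max\big(2\|f-h_l\|,\ 2A/\sqrt s\big).$$

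Choosing $2^l\asymp\sqrt s$ proves (b). Only the constants change if each selection attains just a fixed fraction of its supremum. ∎

**Remark 1.** An expansion with $\ell^p$ coefficients, $p<1$, gives $E_n(f)=O(n^{1-1/p})$ by keeping the largest terms. So for $f\in H^2_\sigma$, $\sigma>0$, the errors $E_n(f)$ decay faster than every power of $n$ if and only if $f$ has an $\ell^p$ expansion for every $p>0$.

## 6. Behaviour of the Complete Dictionary on Chirps

When the time-frequency content of a signal follows a monotone curve, each row and each column can meet only a few of its significant packets. Theorem 2 then applies without the quadratic loss. For the following chirps, Fourier partial sums converge like $n^{-\sigma}$.

**Theorem 7.** *Let $\sigma>0$, $0<\nu<1$, and*

$$f(z)=\sum_{k\ge1}k^{-\sigma-1/2}e^{ik^\nu}z^k .$$

*For large $n$,*

$$c\,(n\log^2n)^{-2\sigma/\nu}\le E_n(f)\le C\,(n/\log^5n)^{-2\sigma/\nu}.$$

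*On the other hand, every combination of $n$ ordinary Szegő kernels has error at least $cn^{-\sigma/\nu}$.*

*Proof.* Divide each $[2^j,2^{j+1})\subset[0,N)$ into intervals of length $2^{\lfloor j(1-\nu/2)\rfloor}$. Add $[0,1)$, and bisect the last interval repeatedly towards $N$. This is a graded partition with $O(N^{\nu/2})$ intervals.

Consider an interval $I=[\mu,\mu+\ell)$ with $\mu$ large, and put $\vartheta=\nu\mu^{\nu-1}$. On its window, $\hat f(k)=\mu^{-\sigma-1/2}e^{ik\vartheta}h(k)$, where $h$ is holomorphic and bounded on $|x-\mu|\le4\ell$. By (10) and Poisson summation,

$$|\langle f,\psi_{I,p}\rangle|\le C\ell^{1/2}\mu^{-\sigma-1/2}\exp\big(-c|p-\ell\vartheta/\pi|^{1/2}\big). \tag{15}$$

Keeping $C\log^2N$ packets in each row gives error $O(N^{-\sigma})$. By Theorem 3(c), $CN^{\nu/2}\log^5N$ kernels give an error of the same order. This proves the upper bound.

For the lower bound take $N=4K$. Consider the $K/\ell\asymp K^{\nu/2}$ rows contained in $[K,2K)$. The coefficients in a row are the orthogonal cosine transform of the sequence $w\hat f$, folded at the ends of $I$. Within $c\ell$ of the midpoint, $w$ is close to $1$ and the reflected weights are small. Hence

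$$\sum_p|\langle f,\psi_{I,p}\rangle|^2\ge c\,\ell K^{-2\sigma-1}.$$

By (15), there is a column $p(I)=\ell\vartheta/\pi+O(1)$ with $|\langle f,\psi_{I,p(I)}\rangle|^2\ge c\,\ell K^{-2\sigma-1}$. From one row to the next, $\ell\vartheta$ decreases by at least $c\ell^2K^{\nu-2}\ge c$. So each column is used only $O(1)$ times.

Let $g$ be the projection of $f$ onto the span of any $n$ multiple kernels. Apply Theorem 2 with $\varepsilon=N^{-\sigma-1}$. Choose $K$ so that $K^{\nu/2}$ is a sufficiently large multiple of $n\log^2n$. Then at least half of the packets $\psi_{I,p(I)}$ satisfy (13), and Bessel's inequality gives $\|f-g\|^2\ge cK^{-2\sigma}$.

Finally, let $g$ be a combination of $n$ Szegő kernels. The Hankel matrix $(\hat g(j+k))_{K\le j,k<2K}$ has rank at most $n$. The corresponding matrix of $f$ has squared Hilbert-Schmidt norm comparable to $K^{1-2\sigma}$. By van der Corput's second derivative test, its operator norm is at most

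$$\sup_\theta\Big|\sum_{2K\le k<4K}\hat f(k)e^{ik\theta}\Big|\le CK^{1/2-\sigma-\nu/2}.$$

If $K^\nu$ is a large multiple of $n$, the squared Hilbert-Schmidt distance between the two matrices is therefore at least $cK^{1-2\sigma}$. It is also at most $K\|f-g\|^2$. Hence $\|f-g\|\ge cn^{-\sigma/\nu}$. ∎

## 7. The Gaussian Time-Frequency Dictionary

The method extends to the dictionary of Mallat and Zhang [15]. If the integer $k$ in the coefficients of (9) is replaced by a real variable, each graded partition gives an orthonormal system of $N$ local cosines in $L^2(\mathbb R)$ [4].

**Theorem 8.** *Let $V\subset L^2(\mathbb R)$ be spanned by $n$ functions $\exp(-c_j(t-t_j)^2+i\xi_jt)$, with arbitrary $c_j>0$ and $t_j,\xi_j\in\mathbb R$.*

*(a) Put $L=\log(2n/\varepsilon)$. For each $\ell>0$ there are sets $E,E'$, each a union of at most $n$ intervals, with $|E|\le CnL\ell$ and $|E'|\le CnL/\ell$, such that*

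$$\Big|\ell^{-1/2}\int f(t)e^{-(t-x)^2/\ell^2-i\xi t}\,dt\Big|\le\varepsilon\|f\|\qquad(f\in V,\ x\notin E,\ \xi\notin E').$$

*(b) With $L=\log(N/\varepsilon)$, Theorems 2 and 3(a) hold for $V$ and the above orthonormal systems.*

*Proof.* We first prove Theorem 1 for distinct functions $\phi_j=\exp(a_jy^2+b_jy)$ with $|a_j|\le1$ and $n,|b_j|\le M$. Here $\mu=0$, and a point is admissible if $|y|\le M$. Now $R_U=Q_U$ is a nonzero polynomial of degree at most $|U|^2$. We put $\kappa(U)=\mathcal M(Q_U)$, which is invariant under common translations of the pairs $(a_j,b_j)$. The proofs of Lemma 4 and Theorem 1 are unchanged, so only Lemma 3 needs attention.

*Separation of clusters.* Form clusters of the pairs $(a_j,b_j)$, with threshold $M^{-41}$ in the maximum norm. In the proof of (6), use a circle with radius in $[M^{60},2M^{60}]$. Choose it at distance at least $M^{55}$ from the zeros of the $Q_U$ involved, and from the zeros of the linear functions $\phi_j'/\phi_j-\phi_{j'}'/\phi_{j'}$. For $j,j'$ in different clusters, these linear functions have modulus at least $M^{-46}/3$ on the circle. The other terms of (7) are $O(M^{-53})$. So (6) holds.

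*A single cluster.* After a translation we have $|a_j|,|b_j|\le M^{-40}$. Use the variable $x=M^{-20}y$. Choose a circle with radius in $[4,5]$, at distance at least $cn^{-3}$ from the zeros of $W_1,\dots,W_n$. On it the coefficients in (8) are $O(n^5)$. For $F$ in the span,

$$(\mathcal L_{j-1}F)'=v_j\mathcal L_{j-1}F+\mathcal L_jF,\qquad\mathcal L_nF=0 .$$

Choose a basis $f_1,\dots,f_n$ with $\mathcal L_{i-1}f_j=\delta_{ij}$ at one point of the circle. Its Wronskian equals $1$ at that point. Gronwall's inequality along the circle and the maximum principle give $|f_j|\le e^{Cn^5}$ on $|x|\le4$.

The Wronskian is $\prod\phi_j$ times a polynomial of degree at most $n^2$. By (4), its modulus is at least $M^{-Cn^2}$ on some circle $|x|=r$ with $1\le r\le2$, and at some point of $|y|=1$. This remains true when derivatives are taken with respect to $y$, as we do from now on.

Replace the $f_j$ by their Taylor polynomials $p_j$ of degree $\lfloor M^7\rfloor$. On $|x|\le2$, this changes the Wronskian and the determinants of values by at most $e^{-cM^7}$. By Rouché's theorem, $W=W(p_1,\dots,p_n)$ has at most $n^2$ zeros in $|y|\le M^{20}$. It has at most $M^8$ zeros in all. Hence $W^\#(2M)\lessapprox\mathcal M(W)$.

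Lemma 1 and (5) now give, for $|y_i|\le M$,

$$|\det(f_j(y_i))|\lessapprox\max_{|y|=1}|W(f_1,\dots,f_n)| .$$

This inequality is invariant under a change of basis. Since $\frac12\le|\phi_j|\le2$ on $|y|\le M$, it proves Lemma 3 for the cluster. Theorem 1 is thus available.

(a) By dilation take $\ell=1$. Let $E,E'$ be given by Lemma 7 for the $t_j$ and the $\xi_j$, with $h=2T$ and $T=C_1L$. By translation and modulation take $x=\xi=0$. Then $d_j=\min(|t_j|,|\xi_j|)$ satisfies (11).

For $\|f\|=1$, the function $F(y)=\int f(t)e^{-t^2+yt}\,dt$ satisfies $|F(y)|\le Ce^{|y|^2}$. It is a combination of the $\phi_j$ with

$$a_j=\frac1{4(1+c_j)},\qquad b_j=\frac{2c_jt_j+i\xi_j}{2(1+c_j)},\qquad|b_j|\ge\frac{d_j}4 .$$

We first remove the very large $b_j$, starting on the disc of radius $r=3nL+2n$. While $M=\max|b_j|>e^{C_0L}$, apply Theorem 1 to the discs of radii $r-1$ and $r-2$, with $t=e^{-M/2}$, and then replace $r$ by $r-2$. The maximum of $\log|\phi_j|$ on a disc of radius $\rho$ is $|b_j|\rho+O(\rho^2)$. So each step removes a term. For large $C_0$ its error is at most $CM^{Cn^3}e^{r^2-M/2}\le e^{-20L}$.

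After at most $n$ steps, all remaining terms have $|b_j|\le e^{C_0L}$. Their logarithmic derivatives $b_j+2a_jy$ satisfy (12). Step 3 of Proposition 1, with $u=y$, gives $|F(0)|\le\varepsilon$.

(b) We may assume $n\le N$. Use (a) with accuracy $(\varepsilon/N)^{10}$. By (10), each window is $e^{-(t-\mu)^2/\ell^2}$ times a function whose Fourier transform is bounded by $C\ell\exp(-c|\ell\xi|^{1/2})$. Declare a row exceptional if $\mu\in E$, and a column exceptional if $\pm\theta_p$ is within $C_3L^2/\ell$ of $E'$. The last paragraph of the proof of Theorem 2 now applies. The proof of Theorem 3(a) uses only Theorem 2. ∎

## 8. Conclusion

Cancellation among multiple Szegő kernels can be arbitrarily strong, yet at each scale the sum remains in a number of rows and columns that is linear in $n$, up to logarithms of the bandwidth and the accuracy. It follows that the worst-case advantage of $n$-Best approximation over the best graded basis is exactly quadratic, up to such logarithms. The same fact gives a fast algorithm with a global guarantee and an inverse theorem in Hardy-Sobolev spaces. For the chirps of §6 it determines the $n$-Best exponent, which is at least twice that of the Szegő dictionary.

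The sharpness proved here concerns graded bases. We have not shown that the quadratic number of terms in Theorem 5, or the halving of the exponent in Theorem 6, is necessary for general expansions in multiple kernels. It also remains open whether the smoothness assumption in Theorem 6 can be dropped.
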